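\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Gpr}{\Gamma_{\mathrm{pr}}}
\newcommand{\Gobs}{\Gamma_{\mathrm{obs}}}
\newcommand{\Gpos}{\Gamma_{\mathrm{pos}}}
\newcommand{\hGpos}{\widehat\Gamma_{\mathrm{pos}}}
\newcommand{\mpr}{\mu_{\mathrm{pr}}}
\newcommand{\mpos}{\mu_{\mathrm{pos}}}
\newcommand{\hmpos}{\widehat\mu_{\mathrm{pos}}}
\newcommand{\wh}{\widehat}
\newcommand{\cH}{\mathcal H}
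\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm{d}}

\title{Worst-case sharp posterior error bounds for prior-driven balanced truncation of stable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior-driven balanced truncation reduces the cost of inferring the initial state of a linear time-invariant system from finitely many noisy outputs. For stable minimal systems, centered Gaussian priors, Gaussian noise and positive observation times, we prove explicit bounds on the errors of the posterior mean and covariance that are linear in the sum $\tau_r$ of the truncated Hankel singular values. After normalization by the size of the prior and of the data, both errors are at most $(4r+1)\tau_r/\Delta$. Here $r$ is the reduced order and $\Delta$ is the smallest time step, counted from time zero. For every set of observation times $t_k$ and every $r\geq3$, the worst-case ratio of either error to $\tau_r$ equals $r\max_k\sqrt{k}/t_k$ up to absolute constants. For equidistant times $t_k=k\Delta$, we determine its exact asymptotics as $r\to\infty$, for the mean and for the covariance in the spectral norm. The upper bounds rest on a global Lipschitz estimate for linear Gaussian posteriors and on a trace norm inequality for sampled impulse responses. We also show that time-limited balancing satisfies no comparable bound, already for $r=1$.
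\end{abstract}

\section{Introduction}

A linear Gaussian inverse problem asks for an unknown vector with a Gaussian prior, given its image under a linear forward model and additive Gaussian noise. The posterior is again Gaussian, so that its mean and covariance describe the solution completely. An important example is the smoothing problem of data assimilation. There the unknown is the initial state of a linear time-invariant (LTI) system, and each evaluation of the forward model requires a simulation of that system.

If the state dimension is large, then one replaces the system by a reduced model of order $r$. Prior-driven balanced truncation (PD-BT) \cite{KQF} obtains this model by balancing an auxiliary system whose input matrix is a square root of the prior covariance. Balanced truncation is attractive because its error in the $\mathcal H_\infty$ norm is at most twice the sum $\tau_r$ of the truncated Hankel singular values (HSVs). One can therefore choose $r$ before forming any reduced model. It is natural to ask whether the error of the posterior can be controlled in the same way.

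K\"onig and Lie \cite[Theorem 4.1]{KL} gave the first posterior error bounds for PD-BT. Their bound for the covariance reads
\begin{equation}\label{eq:KL}
\norm{\Gpos-\hGpos}_F\leq C\sqrt{\kappa\,\tr\big[(\bar L\bar L^\top+2\bar S\bar A)\bar\Sigma\big]},
\end{equation}
and their bound for the mean has the same form. The diagonal matrix $\bar\Sigma$ contains the truncated HSVs. The matrices $\bar L$ and $\bar A$ are blocks of a balanced realization, and $\bar S$ comes from a Sylvester equation that involves the reduced model. The scalar $C$ depends on the exact and the reduced forward models, and is as large as $10^9$ in the experiments of \cite{KL}. The scalar $\kappa$ is defined by comparing point values of the impulse response error with integrals of that same error. Thus \eqref{eq:KL} does not say how large the posterior error can be for given HSVs and observation times. We determine this up to absolute constants, in the regime of small truncated HSVs.

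\subsection{Contributions}

First, we replace the local Lipschitz estimate of \cite[Theorem 3.1]{KL} by a global one, for arbitrary linear perturbations of the forward model and possibly singular priors (Theorem \ref{thm:global}). For the covariance, $C$ is replaced by $c_p\norm{\Gpr}_\infty$ with $c_p\leq1$, and $c_p$ is optimal in the trace, Frobenius and spectral norms. We also prove the conjecture in \cite{KL} that a range condition on the prior mean is necessary, except in the degenerate case where the data carry no information.

Second, for stable minimal systems with a centered prior and positive observation times, we prove posterior error bounds for PD-BT that are linear in $\tau_r$ and contain no unspecified constants (Theorem \ref{thm:main}). If $t_k=k\Delta$, then they give
\begin{align*}
\norm{\Gpos-\hGpos}_1&\leq\norm{\Gpr}_\infty\,\frac{(4r+1)\tau_r}{\Delta},\\
\norm{\mpos(m)-\hmpos(m)}_2&\leq\norm{\Gpr}_\infty^{1/2}\norm{\Gobs^{-1/2}m}_2\,\frac{(4r+1)\tau_r}{\Delta}.
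\end{align*}
The covariance error is measured in the trace norm, which dominates the Frobenius norm. The factor $(4r+1)/\Delta$ does not depend on the system, on any of its dimensions, or on the number of observations.

Third, we prove matching lower bounds (Theorem \ref{thm:lower}). They hold in the limit $\tau_r\to0$, for every set of observation times and every prescribed profile of the truncated HSVs. They match the upper bounds up to absolute constants, for $r\geq1$ in the case of the mean and for $r\geq3$ in the case of the covariance. For $t_k=k\Delta$, our bounds for the mean and for the spectral norm of the covariance error are asymptotically exact as $r\to\infty$, including their constants.

Fourth, we show that the time-limited variant of PD-BT with $r=1$ can have an almost maximal covariance error for a stable system with arbitrarily small truncated HSVs (Theorem \ref{thm:TL}). For unstable systems, we obtain bounds for a shifted version of PD-BT instead (Corollary \ref{cor:shift}).

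\subsection{Related literature}

Optimal low-rank approximations of Gaussian posteriors were studied in \cite{Spantini}, and were linked to balanced truncation in \cite{Qian}. Local Lipschitz stability of general posterior measures is treated in \cite{Sprungk}. The closest work to this paper is \cite{KL}. From it we take the strategy of passing through the square root of the prior-preconditioned Hessian, and the observation that this matrix consists of samples of an impulse response. The factor under the square root in \eqref{eq:KL} derives from \cite{BGM}. More recently, \cite{LSU} gave posterior error bounds for likelihood-informed reduced models of static problems, in terms of the same matrix and with constants that depend on the forward model.

The $\mathcal H_\infty$ bound for balanced truncation is due to Enns \cite{Enns} and Glover \cite{Glover}. Glover, Curtain and Partington \cite{GCP} showed that the trace norm of a Hankel operator controls the $L_1$ norm and the point values of its impulse response. We use their idea of averaging a Schmidt expansion along antidiagonals. Rank counting arguments, such as the one in our Proposition \ref{prop:nuclear}, are standard in this area; see \cite{GCP,LamAnderson} for $L_1$ error bounds that carry a factor depending on the order. Miheisi and Pushnitski \cite{MP} study Schatten norm bounds for the restriction of scalar Hankel kernels to the integers. Our sampling inequality treats matrix-valued kernels and arbitrary times, with explicit constants. The $\mathcal H_\infty$ bound is known to be attained by certain scalar systems \cite{RDEG}, but this does not give lower bounds for sampled errors.

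Error bounds for time-limited balanced truncation \cite{GJ} are given in \cite{RK,Redmann}. Their constants depend on the system. Theorem \ref{thm:TL} shows that such a dependence cannot be avoided for the posterior error.

\subsection{Outline}

Section \ref{sec:prelim} describes the inverse problem and the reduction method. Section \ref{sec:lip} contains the global Lipschitz estimate, and Section \ref{sec:main} contains the bounds for PD-BT. We state the lower bounds in Section \ref{sec:lower}, discuss time-limited and shifted balancing in Section \ref{sec:other}, and conclude in Section \ref{sec:concl}. Appendix \ref{app:aux} collects auxiliary results. Theorems \ref{thm:global} and \ref{thm:lower} are proved in Appendices \ref{app:global} and \ref{app:lower}.

\subsection{Notation}

For a matrix or finite-rank operator $X$, we denote the $j$-th largest singular value by $s_j(X)$, the adjoint by $X^*$, and the $p$-Schatten norm by $\norm X_p$. Thus $\norm X_1$ is the trace norm, $\norm X_F=\norm X_2$, and $\norm X_\infty$ is the spectral norm. For vectors, $\norm\cdot_2$ is the Euclidean norm. A square matrix or a real polynomial is \emph{stable} if its eigenvalues or roots have negative real parts.

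\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

\begin{assumption}\label{ass:gauss}
The data are $m=Gx_0+\epsilon$, where $G\in\R^{d_{\rm obs}\times d}$. The unknown $x_0\sim\mathcal N(\mpr,\Gpr)$ and the noise $\epsilon\sim\mathcal N(0,\Gobs)$ are independent. We have $\Gobs\succ0$ and $\Gpr=LL^\top$ for some $L\in\R^{d\times s}$.
\end{assumption}

The posterior is Gaussian \cite{Stuart}, with
\begin{equation}\label{eq:post}
\begin{aligned}
\Gpos&=\Gpr-\Gpr G^\top(\Gobs+G\Gpr G^\top)^{-1}G\Gpr,\\
\mpos(m)&=\mpr+\Gpos G^\top\Gobs^{-1}(m-G\mpr).
\end{aligned}
\end{equation}
Substituting another matrix $\wh G$ for $G$ defines $\hGpos$ and $\hmpos(m)$. We write
\[
B=\Gobs^{-1/2}GL,\qquad \wh B=\Gobs^{-1/2}\wh GL,\qquad E=B-\wh B,
\]
so that $B^\top B$ is the prior-preconditioned Hessian. We measure the size of the data by
\[
\chi(m)=\norm{(\Gobs+G\Gpr G^\top)^{-1/2}(m-G\mpr)}_2\leq\norm{\Gobs^{-1/2}(m-G\mpr)}_2.
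\]
If $m$ is generated as in Assumption \ref{ass:gauss}, then $\chi(m)^2$ has the chi-squared distribution with $d_{\rm obs}$ degrees of freedom.

\subsection{Forward model from an LTI system}

In the smoothing problem, $\mpr=0$ and the state solves $\dot x=Ax$, $x(0)=x_0$. The vector $Cx(t)\in\R^{d_{\rm out}}$ is observed at times $0<t_1<\dots<t_n$, with independent $\mathcal N(0,\Gamma_\epsilon)$ errors, where $\Gamma_\epsilon\succ0$. For a matrix-valued function $g$, let
\[
\cS g=\begin{bmatrix}g(t_1)^\top&\cdots&g(t_n)^\top\end{bmatrix}^\top .
\]
Then $G=\cS(Ce^{A\,\cdot})$ and $\Gobs=\diag(\Gamma_\epsilon,\dots,\Gamma_\epsilon)$. With $t_0=0$, we describe the observation times by
\begin{equation}\label{eq:times}
\Delta=\min_{1\leq k\leq n}(t_k-t_{k-1}),\qquad \omega=\max_{1\leq k\leq n}\frac{\sqrt k}{t_k}.
\end{equation}
We always have $\omega\leq1/\Delta$, with equality if $t_k=k\Delta$.

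\subsection{Prior-driven balancing}

Let $D=\Gamma_\epsilon^{-1/2}C$. The prior-driven system of \cite{KQF} is $\dot x=Ax+Lu$, $y=Dx$, and its impulse response is $h(t)=De^{At}L$.

\begin{assumption}\label{ass:lti}
The inverse problem is a smoothing problem as above, $A$ is stable, $(A,L,D)$ is minimal, and $1\leq r<d$.
\end{assumption}

Stability and minimality are also assumed in \cite{KL}. For $0<\cT\leq\infty$, the Gramians
\[
P=\int_0^\cT e^{At}LL^\top e^{A^\top t}\dd t,\qquad Q=\int_0^\cT e^{A^\top t}D^\top De^{At}\dd t
\]
are positive definite. Choose $V,W\in\R^{d\times d}$ such that
\[
V^\top W=I,\qquad V^\top PV=W^\top QW=\Sigma=\diag(\sigma_1,\dots,\sigma_d),\qquad\sigma_1\geq\dots\geq\sigma_d>0.
\]
The $\sigma_j$ are the HSVs, and we set $\tau_r=\sum_{j>r}\sigma_j$. If $V_r$ and $W_r$ consist of the first $r$ columns of $V$ and $W$, then the reduced model is given by
\[
A_r=V_r^\top AW_r,\quad L_r=V_r^\top L,\quad D_r=DW_r,\quad h_r(t)=D_re^{A_rt}L_r,\quad\wh G=\cS(CW_re^{A_r\,\cdot}V_r^\top).
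\]
The choice $\cT=\infty$ gives PD-BT, and is in force unless we say otherwise. A finite $\cT\geq t_n$ gives the time-limited method PD-TLBT. In both cases, as observed in \cite{KL},
\begin{equation}\label{eq:samples}
B=\cS h,\qquad\wh B=\cS h_r,\qquad E=\cS(h-h_r).
\end{equation}

The Hankel operator of an impulse response $g$ acts on vector-valued functions in $L_2(0,\cT)$ by
\[
(\cH_g\phi)(x)=\int_0^\cT g(x+y)\phi(y)\dd y.
\]
We use the following standard facts \cite{Antoulas,Peller}. We have $\cH_h=\cO\cR$, where $(\cO z)(t)=De^{At}z$ and $\cR\phi=\int_0^\cT e^{Ay}L\phi(y)\dd y$. Moreover, $\cO^*\cO=Q$, $\cR\cR^*=P$ and $s_j(\cH_h)=\sigma_j$. The rank of $\cH_g$ is the order of a minimal realization of $g$. Its norm is at most the $\mathcal H_\infty$ norm of the transfer function of $g$, if $g$ has a stable realization.

\section{Global Lipschitz stability of Gaussian posteriors}\label{sec:lip}

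In this section $G$ and $\wh G$ are arbitrary matrices of the same size. Define
\[
c_2=\frac1{\sqrt2},\qquad c_\infty=\frac{3\sqrt3}{8},\qquad c_p=1\quad\text{for all other }p\geq1.
\]

\begin{theorem}\label{thm:global}
Let Assumption \ref{ass:gauss} hold, let $1\leq p\leq\infty$, and put $b=\Gobs^{-1/2}(G-\wh G)\mpr$. Then, for every $m$,
\begin{align}
\norm{\Gpos-\hGpos}_p&\leq c_p\norm{\Gpr}_\infty\norm E_p,\label{eq:gcov}\\
\norm{\mpos(m)-\hmpos(m)}_2&\leq\norm{\Gpr}_\infty^{1/2}\big(\chi(m)\norm E_\infty+\tfrac12\norm b_2\big).\label{eq:gmean}
\end{align}
If $b=0$ and $m$ is generated as in Assumption \ref{ass:gauss}, then
\begin{equation}\label{eq:gavg}
\mathbb E\norm{\mpos(m)-\hmpos(m)}_2^2\leq2\norm{\Gpr}_\infty\norm E_F^2.
\end{equation}
For $p\in\{1,2,\infty\}$, the constant $c_p$ cannot be decreased.
\end{theorem}

The proof is in Appendix \ref{app:global}. The constant $C$ of \cite[Theorem 3.1]{KL} contains the term $\norm{\Gpr}_\infty\norm B_\infty\norm{\wh B}_\infty(\norm B_\infty+\norm{\wh B}_\infty)$, which grows without bound as the data become more informative. Theorem \ref{thm:global} shows that the Lipschitz constant has no such growth.

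If $\mpr=Lz$, then $\norm b_2\leq\norm E_\infty\norm z_2$, and \eqref{eq:gmean} bounds the error of the mean by a multiple of $\norm E_\infty$. It is conjectured in \cite[Section 3]{KL} that the condition $\mpr\in\ran L$ is necessary for such a bound. This is true whenever the data depend on the uncertain part of $x_0$.

\begin{proposition}\label{prop:range}
Let Assumption \ref{ass:gauss} hold with $GL\neq0$ and $\mpr\notin\ran L$. Then there is a $\wh G$ such that $E=0$, but $\hmpos(m)\neq\mpos(m)$ for every $m$.
\end{proposition}

\begin{proof}
Let $K=B^\top(I+BB^\top)^{-1}$. Since $\Gobs^{-1/2}GLK=BK\neq0$, there is a vector $u$ with $LKu\neq0$. Choose $w$ with $w^\top L=0$ and $w^\top\mpr=1$, and let $\wh G=G-\Gobs^{1/2}uw^\top$. Then $E=0$ and $b=u$. By \eqref{eq:meandiff} in Appendix \ref{app:aux}, $\mpos(m)-\hmpos(m)=-LKu$.
\end{proof}

\section{Posterior error bounds for prior-driven balancing}\label{sec:main}

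By Theorem \ref{thm:global} and \eqref{eq:samples}, it remains to bound the samples of $h-h_r$. The $L_2$ norm of a function does not control its point values, which is the reason for the factor $\kappa$ in \eqref{eq:KL}. We use the trace norm of the Hankel operator instead.

\begin{proposition}[Sampling inequality]\label{prop:sampling}
Let $g(t)=D_ge^{A_gt}L_g$ be a stable minimal realization, and let $a\geq|\tr A_g|$. Then
\[
\norm{\cS g}_1\leq\min\Big\{\frac1\Delta,\ \frac{3\sqrt3}2\,\omega,\ \sqrt{\frac{2ea}{\Delta}}\Big\}\norm{\cH_g}_1.
\]
\end{proposition}

\begin{proof}
Let $w_1,\dots,w_n$ be bounded functions such that $w_k$ vanishes outside $[0,t_k]$ and has integral one. We first show that
\begin{equation}\label{eq:weights}
\norm{\cS g}_1\leq M\norm{\cH_g}_1,\qquad\text{where }M^2=\sup_{x\geq0}\sum_{k=1}^nw_k(x)^2.
\end{equation}
The Schmidt expansion of $\cH_g$ is a finite sum
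\[
g(x+y)=\sum_js_j(\cH_g)\,u_j(x)v_j(y)^\top ,
\]
where $u_j$ and $v_j$ are continuous and have unit $L_2$ norm. By continuity it holds for all $x,y\geq0$. Put $x=t_k-y$, multiply by $w_k(t_k-y)$, and integrate over $0\leq y\leq t_k$. Stacking the results gives
\[
\cS g=\sum_js_j(\cH_g)\int_0^\infty U_j(y)v_j(y)^\top\dd y.
\]
Here the $k$-th block of the vector $U_j(y)$ is $w_k(t_k-y)u_j(t_k-y)$ for $y\leq t_k$, and zero otherwise. A change of variables in each block shows that
\[
\norm{U_j}_{L_2}^2=\int_0^\infty\sum_kw_k(x)^2\norm{u_j(x)}_2^2\dd x\leq M^2.
\]
The matrix $U_j(y)v_j(y)^\top$ has trace norm $\norm{U_j(y)}_2\norm{v_j(y)}_2$. The triangle and Cauchy--Schwarz inequalities now yield \eqref{eq:weights}.

For the first bound, let $w_k=1/\Delta$ on $(t_k-\Delta,t_k]$ and $w_k=0$ elsewhere. These intervals are disjoint, so $M=1/\Delta$.

For the second bound, let $w_k(x)=\frac32x^{1/2}t_k^{-3/2}$ on $[0,t_k]$. By \eqref{eq:times}, at most $\omega^2t^2$ observation times lie in $[0,t]$. Since $t_k^{-3}=\int_{t_k}^\infty3t^{-4}\dd t$, we obtain for $x>0$
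\[
\sum_kw_k(x)^2=\frac{9x}4\sum_{t_k\geq x}t_k^{-3}\leq\frac{9x}4\int_x^\infty3t^{-4}\,\omega^2t^2\dd t=\frac{27}4\omega^2.
\]

For the third bound, choose coordinates in which the observability Gramian of $g$ is the identity. Then $\cH_g=\cO_g\cR_g$ with an isometry $\cO_g$, and
\[
-(A_g+A_g^\top)=D_g^\top D_g\preceq\tr(D_g^\top D_g)I\preceq2aI .
\]
Hence $\norm{e^{-A_g\delta}}_\infty\leq e^{a\delta}$ for $\delta\geq0$. The function $\tilde g(t)=D_ge^{A_g(t-\delta)}L_g$ therefore satisfies
\[
\norm{\cH_{\tilde g}}_1=\norm{\cO_ge^{-A_g\delta}\cR_g}_1\leq e^{a\delta}\norm{\cH_g}_1,\qquad\tilde g(t_k+\delta)=g(t_k).
\]
Let $N=\lceil1/(2a\Delta)\rceil$ and $\delta=(N-1)\Delta$, so that $a\delta\leq\frac12$. Apply \eqref{eq:weights} to $\tilde g$ and the times $t_k+\delta$, with $w_k=1/(N\Delta)$ on $(t_k-\Delta,t_k+\delta]$. Each point lies in at most $N$ of these intervals. Thus $M^2\leq1/(N\Delta^2)\leq2a/\Delta$, which proves the third bound.
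\end{proof}

\begin{proposition}\label{prop:nuclear}
Under Assumption \ref{ass:lti}, $\norm{\cH_{h-h_r}}_1\leq(4r+1)\tau_r$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:enns}, every singular value of $\cH_{h-h_r}$ is at most $2\tau_r$. The first $2r$ of them thus contribute at most $4r\tau_r$. Since $\cH_{h_r}$ has rank at most $r$, Weyl's inequality gives $s_{j+r}(\cH_h-\cH_{h_r})\leq\sigma_j$. Summing over $j>r$ bounds the remaining contribution by $\tau_r$.
\end{proof}

\begin{theorem}[PD-BT posterior bound]\label{thm:main}
Let Assumption \ref{ass:lti} hold, and let $\hmpos$ and $\hGpos$ be obtained by PD-BT of order $r$. Define
\[
\varepsilon_r=(4r+1)\,\Lambda\,\tau_r,\qquad\Lambda=\min\Big\{\frac1\Delta,\ \frac{3\sqrt3}2\,\omega,\ 2\sqrt{\frac{e\,|\tr A|}{\Delta}}\Big\}.
\]
Then $\norm E_1\leq\varepsilon_r$. For all $1\leq p\leq\infty$ and all $m$,
\begin{align}
\norm{\Gpos-\hGpos}_p&\leq c_p\norm{\Gpr}_\infty\,\varepsilon_r,\label{eq:mcov}\\
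\norm{\mpos(m)-\hmpos(m)}_2&\leq\norm{\Gpr}_\infty^{1/2}\chi(m)\,\varepsilon_r.\label{eq:mmean}
\end{align}
If $m$ is generated as in Assumption \ref{ass:gauss}, then
\begin{equation}\label{eq:mavg}
\mathbb E\norm{\mpos(m)-\hmpos(m)}_2^2\leq2\norm{\Gpr}_\infty\,\varepsilon_r^2.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $g=h-h_r$ is nonzero. By Lemma \ref{lem:enns}, a minimal realization of $g$ is stable. Its eigenvalues, counted with multiplicity, are among those of $\diag(A,A_r)$, all of which have nonpositive real parts. Using the same lemma again,
\[
|\tr A_g|\leq|\tr A|+|\tr A_r|\leq2|\tr A| .
\]
Equation \eqref{eq:samples}, Proposition \ref{prop:sampling} with $a=2|\tr A|$, and Proposition \ref{prop:nuclear} give $\norm E_1\leq\varepsilon_r$. The other claims follow from Theorem \ref{thm:global}, because $b=0$ and $\norm E_p\leq\norm E_1$.
\end{proof}

The three entries of $\Lambda$ suit different observation schedules. The first is the best possible for equidistant times and large $r$, as we show in Section \ref{sec:lower}. The second stays bounded when observation times approach one another. The third applies when a fixed system is sampled ever more densely on a fixed interval $[0,t_n]$. It grows like $\Delta^{-1/2}$, and so does $\norm E_F$ for $t_k=k\Delta$, since $\Delta\norm E_F^2$ is a Riemann sum for $\int_0^{t_n}\norm{h-h_r}_F^2\dd t$.

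\begin{remark}
Theorem \ref{thm:main} gives a rule for choosing $r$. For example, if $(4r+1)\tau_r\leq\eta\Delta$, then $\norm{\Gpos-\hGpos}_1\leq\eta\norm{\Gpr}_\infty$. This condition can be checked from the HSVs alone. In contrast, \eqref{eq:KL} uses information about the particular reduced model, and we do not claim that \eqref{eq:mcov} is the smaller bound for every system. By Theorem \ref{thm:global}, one may also replace $C$ by $\norm{\Gpr}_\infty/\sqrt2$ in \eqref{eq:KL} and in its time-limited analogue \cite[Theorem 4.2]{KL}.
\end{remark}

\section{Sharpness of the bounds}\label{sec:lower}

Unlike the $\mathcal H_\infty$ bound, Theorem \ref{thm:main} contains a factor that grows with $r$. We now show that this factor, the sum $\tau_r$, and the dependence on the observation times are all needed.

Fix the observation times, and fix a \emph{profile} $\rho_1\geq\dots\geq\rho_J>0$ with $\sum_j\rho_j=1$. We call a sequence of problems \emph{admissible} if each of them satisfies Assumption \ref{ass:lti} with the same $r$ and with $\sigma_r>\sigma_{r+1}$, and if
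\[
\tau_r\to0,\qquad\sigma_{r+j}/\tau_r\to\rho_j\quad(j=1,\dots,J).
\]
Taking suprema over admissible sequences, we define the worst-case constants
\[
R_r^\mu=\sup\,\limsup\,\sup_{m\neq0}\frac{\norm{\mpos(m)-\hmpos(m)}_2}{\norm{\Gpr}_\infty^{1/2}\chi(m)\,\tau_r},\qquad
R_r^\Gamma=\sup\,\limsup\,\frac{\norm{\Gpos-\hGpos}_\infty}{\norm{\Gpr}_\infty\,\tau_r}.
\]

\begin{theorem}[Worst-case error of PD-BT]\label{thm:lower}
For all observation times $0<t_1<\dots<t_n$, every profile and every $r\geq1$,
\begin{equation}\label{eq:twosided}
r\,\omega\leq R_r^\mu\leq\frac{3\sqrt3}2(4r+1)\,\omega,\qquad\frac{r-2}{50}\,\omega\leq R_r^\Gamma\leq\frac{27}{16}(4r+1)\,\omega.
\end{equation}
If $\Delta=t_1$, and in particular if $t_k=k\Delta$, then
\begin{equation}\label{eq:exact}
\lim_{r\to\infty}\frac{\Delta\,R_r^\mu}{4r+1}=1,\qquad\lim_{r\to\infty}\frac{\Delta\,R_r^\Gamma}{4r+1}=\frac{3\sqrt3}8=c_\infty.
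\end{equation}
The lower bounds already hold for problems with one output and a prior of rank one.
\end{theorem}

We prove Theorem \ref{thm:lower} in Appendix \ref{app:lower}. The lower bound for the covariance extends to every Schatten norm, since the spectral norm is the smallest of them. The profile $\rho_j=1/J$ with large $J$ shows that, for $p>1$, no fixed multiple of the $\ell_p$ norm of the truncated HSVs can replace $\tau_r$ in \eqref{eq:mcov} for $r\geq3$, or in \eqref{eq:mmean}.

The factor $r$ has the following origin. In our examples, the error transfer function on the time scale of the observations is close to $2\tau_r$ times an all-pass function of degree $2r$. Its $\mathcal H_\infty$ norm does not depend on $r$. However, an all-pass function of high degree can imitate a delay, and its impulse response then has a peak of height proportional to $r$ at an observation time.

\section{Discussion of time-limited and shifted balancing}\label{sec:other}

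The bound for PD-TLBT in \cite[Theorem 4.2]{KL} involves Gramians of the reduced model. One might hope to replace these by the truncated time-limited HSVs, as in Theorem \ref{thm:main}. The next result excludes this. Note that $\norm{\Gpos-\hGpos}_\infty\leq\norm{\Gpr}_\infty$ for any $\wh G$, so the error below is almost the largest possible.

\begin{theorem}\label{thm:TL}
Fix the observation times, a finite $\cT\geq t_n$, and $0<\eta<1$. There is a problem satisfying Assumption \ref{ass:lti} with $r=1$ whose time-limited HSVs satisfy $|\sigma_1-1|<\eta$ and $\tau_1<\eta$, and for which PD-TLBT gives
\[
\norm{\Gpos-\hGpos}_\infty>(1-\eta)\norm{\Gpr}_\infty.
\]
\end{theorem}

\begin{proof}
We take $s=d_{\rm out}=1$ and $\Gamma_\epsilon=1$. By \eqref{eq:white} in Appendix \ref{app:aux},
\begin{equation}\label{eq:scalarcov}
\Gpos-\hGpos=\Big(\frac1{1+\norm{\cS h}_2^2}-\frac1{1+\norm{\cS h_1}_2^2}\Big)\Gpr.
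\end{equation}
The operator $\cH_h$ on $L_2(0,\cT)$ is self-adjoint. Suppose that $\sigma_1>\sigma_2$ and that $\cH_hu=\sigma_1u$ for a unit vector $u$. Then $\langle u,h\rangle=(\cH_hu)(0)=\sigma_1u(0)$, and Lemma \ref{lem:galerkin} gives
\begin{equation}\label{eq:h1}
h_1(t)=\sigma_1u(0)^2\exp\Big(\frac t2\big(u(\cT)^2-u(0)^2\big)\Big).
\end{equation}

We first allow an unstable system. Fix $0<\xi<\eta$ with $(1+n\xi^2/\cT^2)^{-1}>1-\eta$. For $\lambda>0$, let
\[
\phi_0=\cT^{-1/2},\qquad\phi_\lambda(t)=\nu_\lambda e^{\lambda t},\qquad\nu_\lambda^2=\frac{2\lambda}{e^{2\lambda\cT}-1},\qquad h(t)=\nu_\lambda^2e^{\lambda t}+\frac\xi\cT .
\]
Then $\phi_0$ and $\phi_\lambda$ are unit vectors, and $\cH_h=\phi_\lambda\phi_\lambda^*+\xi\phi_0\phi_0^*$. As $\lambda\to\infty$, their inner product $\zeta$ satisfies $\zeta\sim\sqrt{2/(\lambda\cT)}$. Hence $\sigma_1\to1$ and $\tau_1=\sigma_2\to\xi$.

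Write $u=\alpha\phi_\lambda+\beta\phi_0$ with $\alpha\geq0$. The eigenvalue equation gives $\beta=\xi\zeta\alpha/(\sigma_1-\xi)$, so that $\alpha\to1$ and
\[
u(0)^2\sim\frac{2\xi^2}{(1-\xi)^2\cT^2\lambda},\qquad u(\cT)^2\sim2\lambda.
\]
By \eqref{eq:h1}, $h_1(t_1)\to\infty$. On the other hand, $h(t_k)\to\xi/\cT$ for every $k$. By \eqref{eq:scalarcov}, all three strict inequalities of the theorem hold for large $\lambda$. Fix such a $\lambda$.

It remains to make the system stable. Choose polynomials $p_j$ such that $p_j(t)e^{-t}\to h(t)$ in $C^1[0,2\cT]$. Minimal realizations of these functions are stable. For $g\in C^1[0,2\cT]$, the identity
\[
(\cH_g\phi)(x)=\langle g,\phi\rangle+\int_0^x(\cH_{g'}\phi)(y)\dd y
\]
writes $\cH_g$ as a rank-one operator plus a product of two Hilbert--Schmidt operators. It follows that $\norm{\cH_g}_1$ is at most a constant times $\norm g_{C^1}$. The Hankel operators of $p_j(t)e^{-t}$ therefore converge to $\cH_h$ in the trace norm, and the corresponding values of $\sigma_1$ and $\tau_1$ converge. The dominant eigenfunctions, with suitable signs, converge in $L_2$. By the eigenvalue equation they also converge uniformly. Thus \eqref{eq:h1} and the scalar factor in \eqref{eq:scalarcov} converge, and the strict inequalities persist for large $j$.
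\end{proof}

One motivation for PD-TLBT is that it applies to unstable systems. For these, a guarantee is available if one shifts the system matrix instead, in the spirit of $\alpha$-bounded balanced truncation \cite{Boess}.

\begin{corollary}\label{cor:shift}
Let $\alpha\geq0$, and suppose that Assumption \ref{ass:lti} holds with $A-\alpha I$ in place of $A$. Compute $V_r$, $W_r$ and $\varepsilon_r$ from $(A-\alpha I,L,D)$, and use $A_r=V_r^\top AW_r$ in $\wh G$. Then \eqref{eq:mcov}--\eqref{eq:mavg} hold for the unshifted smoothing problem, with $e^{\alpha t_n}\varepsilon_r$ in place of $\varepsilon_r$.
\end{corollary}

\begin{proof}
Since $V_r^\top W_r=I$, the $k$-th block of $E$ is $e^{\alpha t_k}$ times the $k$-th block for the shifted problem. Hence $\norm E_1\leq e^{\alpha t_n}\varepsilon_r$ by Theorem \ref{thm:main}, and Theorem \ref{thm:global} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

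For stable minimal systems, the normalized posterior errors of PD-BT are at most $(4r+1)\Lambda\tau_r$, with an explicit factor $\Lambda$. Among bounds that use only the order, the observation times and the truncated HSVs, this is optimal up to absolute constants for $r\geq3$ and small $\tau_r$. For equidistant times, the bounds on the mean and on the spectral norm of the covariance error are asymptotically exact as $r\to\infty$. No bound of this kind holds for PD-TLBT with $r=1$.

The lower bounds concern the worst case, and they use oscillatory systems with very fast truncated modes. We do not know whether the factor $r$ can be removed for restricted classes, such as discretized diffusion equations. We also make no optimality claim for the third entry of $\Lambda$.

\appendix

\section{Auxiliary results}\label{app:aux}

Define
\[
S=(I+B^\top B)^{-1},\qquad T=(I+BB^\top)^{-1},\qquad K=SB^\top=B^\top T,
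\]
and define $\wh S$ and $\wh K$ from $\wh B$ in the same way. Direct multiplication and the singular value decomposition of $B$ give
\begin{equation}\label{eq:basic}
S^2+KK^\top=S,\qquad T^2+K^\top K=T,\qquad\norm S_\infty\leq1,\qquad\norm K_\infty\leq\tfrac12.
\end{equation}
With $y=\Gobs^{-1/2}(m-G\mpr)$ and $S=I-B^\top TB$, the formulas \eqref{eq:post} become
\begin{equation}\label{eq:white}
\Gpos=LSL^\top,\qquad\mpos(m)=\mpr+LKy,\qquad\chi(m)^2=y^\top Ty.
\end{equation}

\begin{lemma}\label{lem:ident}
With $b$ as in Theorem \ref{thm:global},
\begin{align}
\wh S-S&=KE\wh S+SE^\top\wh K^\top,\label{eq:covdiff}\\
\mpos(m)-\hmpos(m)&=L\big(\wh SE^\top Ty-\wh KEKy-\wh Kb\big).\label{eq:meandiff}
\end{align}
\end{lemma}

\begin{proof}
The first identity follows from $\wh S-S=S(B^\top B-\wh B^\top\wh B)\wh S$ and $B^\top B-\wh B^\top\wh B=B^\top E+E^\top\wh B$. For the second, note that $\hmpos(m)=\mpr+L\wh K(y+b)$ and
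\[
K-\wh K=\wh S\big[(I+\wh B^\top\wh B)B^\top-\wh B^\top(I+BB^\top)\big]T=\wh S\big[E^\top-\wh B^\top EB^\top\big]T.\qedhere
\]
\end{proof}

The next lemma contains the bound of Enns and Glover \cite{Enns,Glover}. We include the classical argument to show that no gap between $\sigma_r$ and $\sigma_{r+1}$ is required.

\begin{lemma}\label{lem:enns}
Let Assumption \ref{ass:lti} hold. The eigenvalues of $A_r$ have nonpositive real parts, and $|\tr A_r|\leq|\tr A|$. Moreover, $h_r$ and $h-h_r$ have stable minimal realizations, and $\norm{\cH_{h-h_r}}_\infty\leq2\tau_r$.
\end{lemma}

\begin{proof}
For $k\leq d$, let $\Sigma_k=\diag(\sigma_1,\dots,\sigma_k)$. The leading blocks of the balanced Lyapunov equations are
\[
A_k\Sigma_k+\Sigma_kA_k^\top=-L_kL_k^\top,\qquad A_k^\top\Sigma_k+\Sigma_kA_k=-D_k^\top D_k.
\]
They imply that the diagonal entries of $A_k$ and the real parts of its eigenvalues are nonpositive. This proves the first two claims.

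Let $r<k\leq d$, and let $\nu\in\R$ be such that $i\nu$ is not an eigenvalue of $A_k$ or $A_{k-1}$. Partition $X=i\nu I-A_k$ after row and column $k-1$, and let $\delta$ be the Schur complement of $X_{11}$. Block inversion gives
\[
X^{-1}=\diag(X_{11}^{-1},0)+\frac{uv^*}{\delta},\qquad u=\begin{bmatrix}-X_{11}^{-1}X_{12}\\1\end{bmatrix},\qquad v^*=\begin{bmatrix}-X_{21}X_{11}^{-1}&1\end{bmatrix}.
\]
Here $Xu=\delta e_k$ and $v^*X=\delta e_k^\top$, where $e_k$ is the last unit vector. Since $D_k^\top D_k=X^*\Sigma_k+\Sigma_kX$ and $L_kL_k^\top=X\Sigma_k+\Sigma_kX^*$, we get
\[
\norm{D_ku}_2^2=\norm{L_k^\top v}_2^2=2\sigma_k\operatorname{Re}\delta.
\]
The transfer functions of orders $k$ and $k-1$ differ at $i\nu$ by $D_kuv^*L_k/\delta$, whose norm is thus at most $2\sigma_k$.

Summing over $k$, the transfer function of $h-h_r$ has norm at most $2\tau_r$ at all but finitely many points of the imaginary axis. It is rational, so it has no poles on that axis. Its poles are eigenvalues of $A$ or $A_r$, and therefore lie in the open left half-plane. The remaining claims follow.
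\end{proof}

The last lemma expresses the reduced impulse response through the Hankel operator. We identify a matrix-valued function $\Phi$ with $r$ columns with the map $z\mapsto\Phi(\cdot)z$ from $\R^r$ to $L_2(0,\cT)$.

\begin{lemma}\label{lem:galerkin}
Let $(A,L,D)$ be minimal and $0<\cT\leq\infty$, with $A$ stable if $\cT=\infty$. Suppose that $\sigma_r>\sigma_{r+1}$. If the columns of $\Phi$ are an orthonormal basis of the dominant $r$-dimensional spectral subspace of $\cH_h\cH_h^*$, then
\begin{equation}\label{eq:galerkin}
h_r(t)=\Phi(0)\exp(t\,\Phi^*\Phi')\,\Phi^*h.
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side does not depend on the choice of orthonormal basis. We have $QW_r=V_r\Sigma_r$ and $PV_r=W_r\Sigma_r$. Hence $\Phi=\cO W_r\Sigma_r^{-1/2}$ satisfies $\Phi^*\Phi=I$ and $\cH_h\cH_h^*\Phi=\cO P\cO^*\Phi=\Phi\Sigma_r^2$, so it is such a basis. Moreover, $\Phi^*\cO=\Sigma_r^{1/2}V_r^\top$. Using $\Phi'=\cO AW_r\Sigma_r^{-1/2}$ and $h=\cO L$, we find
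\[
\Phi(0)=D_r\Sigma_r^{-1/2},\qquad\Phi^*\Phi'=\Sigma_r^{1/2}A_r\Sigma_r^{-1/2},\qquad\Phi^*h=\Sigma_r^{1/2}L_r.\qedhere
\]
\end{proof}

\section{Proof of the Lipschitz bounds}\label{app:global}

\begin{proof}[Proof of Theorem \ref{thm:global}]
By \eqref{eq:white} and $\norm L_\infty^2=\norm{\Gpr}_\infty$, the bound \eqref{eq:gcov} follows once we show that $\norm{\wh S-S}_p\leq c_p\norm E_p$. For any $p$, \eqref{eq:covdiff} and \eqref{eq:basic} give
\[
\norm{\wh S-S}_p\leq(\norm K_\infty+\norm{\wh K}_\infty)\norm E_p\leq\norm E_p.
\]

For $p=\infty$ we use a factorization, as is customary for operator Lipschitz functions \cite{AP}. With $\lambda=1/\sqrt3$, \eqref{eq:covdiff} reads
\[
\wh S-S=\begin{bmatrix}\lambda^{-1/2}K&\lambda^{1/2}S\end{bmatrix}\begin{bmatrix}E&0\\0&E^\top\end{bmatrix}\begin{bmatrix}\lambda^{1/2}\wh S\\\lambda^{-1/2}\wh K^\top\end{bmatrix}.
\]
By \eqref{eq:basic}, the squared spectral norm of the first factor is
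\[
\norm{\lambda^{-1}(S-S^2)+\lambda S^2}_\infty\leq\max_{0\leq x\leq1}\Big(\sqrt3\,x-\frac2{\sqrt3}x^2\Big)=\frac{3\sqrt3}8.
\]
The last factor obeys the same bound, and the middle factor has norm $\norm E_\infty$.

For $p=2$, let $S_\xi$ and $K_\xi$ correspond to $B_\xi=\wh B+\xi E$, $0\leq\xi\leq1$. By \eqref{eq:covdiff}, the derivative of $S_\xi$ is $-(K_\xi ES_\xi+S_\xi E^\top K_\xi^\top)$. Fix $\xi$. After padding with zeros and changing orthonormal bases, we may assume that $B_\xi=\diag(b_i)$ is square. By the Cauchy--Schwarz inequality, the square of the $(i,j)$ entry of the derivative is
\[
\frac{(b_iE_{ij}+b_jE_{ji})^2}{(1+b_i^2)^2(1+b_j^2)^2}\leq\frac{b_i^2+b_j^2}{(1+b_i^2+b_j^2)^2}(E_{ij}^2+E_{ji}^2)\leq\frac{E_{ij}^2+E_{ji}^2}4.
\]
The derivative thus has Frobenius norm at most $\norm E_F/\sqrt2$. Integration over $\xi$ completes the proof of \eqref{eq:gcov}.

For the mean, \eqref{eq:basic} shows that the block row $\begin{bmatrix}\wh S&-\wh K\end{bmatrix}$ has spectral norm at most one. Hence
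\begin{equation}\label{eq:twoterms}
\norm{\wh SE^\top Ty-\wh KEKy}_2^2\leq\norm{E^\top Ty}_2^2+\norm{EKy}_2^2\leq\norm E_\infty^2\,y^\top Ty,
\end{equation}
where the last step uses $T^2+K^\top K=T$. Together with \eqref{eq:meandiff} and $\norm{\wh K}_\infty\leq\frac12$, this proves \eqref{eq:gmean}. If $m$ is generated by the model, then $y\sim\mathcal N(0,T^{-1})$. The middle expression in \eqref{eq:twoterms} then has expectation
\[
\tr(E^\top TE)+\tr(EB^\top TBE^\top)\leq2\norm E_F^2,
\]
which proves \eqref{eq:gavg}.

For optimality, let $L$ and $\Gobs$ be identity matrices. In dimension one, the derivative of $B\mapsto(1+B^2)^{-1}$ at $1/\sqrt3$ has modulus $c_\infty$. For $B=\begin{bmatrix}1&0\end{bmatrix}$ and $E=\begin{bmatrix}0&\xi\end{bmatrix}$, \eqref{eq:covdiff} gives
\[
\wh S-S=\frac\xi2\begin{bmatrix}0&1\\1&0\end{bmatrix}+O(\xi^2).
\]
Letting $\xi\to0$ shows that $c_1$ and $c_2$ cannot be decreased.
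\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

Throughout this appendix, $s=d_{\rm out}=1$, $\Gamma_\epsilon=1$ and $\cT=\infty$. A function with a real, strictly proper and stable rational Laplace transform defines a smoothing problem, through a minimal realization $(A,L,C)$ and $\Gpr=LL^\top$.

Let $q$ be a stable real polynomial of degree $r$, and let $\theta(z)=q(-z)/q(z)$. We denote by $\gamma_q$ the function with Laplace transform $\theta^2-1$. We denote by $\cK_q$ the $r$-dimensional space of real solutions of $q(\mathrm d/\mathrm dt)\phi=0$.

\begin{lemma}\label{lem:perturb}
For every profile, every such $q$ and every $h_0\in\cK_q$, there is an admissible sequence along which $B\to\cS h_0$ and $E/\tau_r\to2\cS\gamma_q$.
\end{lemma}

\begin{proof}
The elements of $\cK_q$ with minimal order $r$ are dense in $\cK_q$. By a diagonal argument, we may assume that $h_0$ is one of them. Then $\cH_{h_0}$ is self-adjoint with range $\cK_q$. Let $\Pi$ be the orthogonal projection onto $\cK_q$.

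\emph{Step 1: the perturbation.} Let $\Theta$ be the isometry of $L_2(0,\infty)$ that multiplies Laplace transforms by $\theta$. We use the standard fact that $\cK_q$ is the orthogonal complement of $\ran\Theta$, so that $I-\Pi=\Theta\Theta^*$; see \cite{Peller}. Write $\Theta\phi=(-1)^r\phi+\vartheta*\phi$, where $\vartheta$ is a decaying exponential polynomial. Then
\[
(\Theta^*\phi)(t)=(-1)^r\phi(t)+\int_0^\infty\vartheta(x)\phi(t+x)\dd x,
\]
and Fubini's theorem gives $\Theta^*\cH_g=\cH_g\Theta=\cH_{\Theta^*g}$ for every decaying exponential polynomial $g$.

For $\lambda>1$, put
\[
f(t)=\sum_{j=1}^J2\rho_j\lambda^je^{-\lambda^jt},\qquad g=\Theta^2f=f+\gamma_q*f.
\]
Then $g$ is orthogonal to $\cK_q$, and
\begin{equation}\label{eq:blocks}
(I-\Pi)\cH_g(I-\Pi)=\Theta\cH_f\Theta^*,\qquad\big((I-\Pi)\cH_g\phi\big)(0)=0\quad\text{for }\phi\in\cK_q.
\end{equation}
The first identity follows from $\Theta^*\cH_g\Theta=\cH_f$. For the second, note that $(I-\Pi)\cH_g\phi=\Theta\cH_{\Theta f}\phi$. Its value at zero is $(-1)^r\langle\Theta f,\phi\rangle=0$.

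We have $\cH_f=\sum_j\rho_j\phi_j\phi_j^*$ with the unit vectors $\phi_j(t)=\sqrt{2\lambda^j}\,e^{-\lambda^jt}$. Thus $\cH_f$ is positive semidefinite with trace one. As $\lambda\to\infty$, the $\phi_j$ become orthonormal, so $s_j(\cH_f)\to\rho_j$. Moreover, $f$ is nonnegative, has integral $2$, and concentrates at zero. Hence $g(t)\to2\gamma_q(t)$ for each $t>0$.

\emph{Step 2: the truncated HSVs.} Fix $\lambda$, and let $h=h_0+\xi g$ with $\xi\downarrow0$. The derivatives of all orders of $h_0$ and $g$ span a finite-dimensional space, which contains the ranges of $\cH_{h_0}$ and $\cH_g$. All expansions below take place in this space, where differentiation and point evaluation are continuous.

For small $\xi$, the $r$ eigenvalues of $\cH_h$ of largest modulus are separated from the others. Their spectral projection is analytic in $\xi$, and we write it as $\Pi_\xi=\Pi+\xi\dot\Pi+O(\xi^2)$. Since
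\[
(I-\Pi_\xi)\cH_{h_0}(I-\Pi_\xi)=(\Pi-\Pi_\xi)\cH_{h_0}(\Pi-\Pi_\xi)=O(\xi^2),
\]
\eqref{eq:blocks} gives $(I-\Pi_\xi)\cH_h(I-\Pi_\xi)=\xi\,\Theta\cH_f\Theta^*+O(\xi^2)$. Consequently,
\begin{equation}\label{eq:tail}
\sigma_r>\sigma_{r+1},\qquad\sigma_{r+j}=\xi s_j(\cH_f)+O(\xi^2),\qquad\tau_r=\xi+O(\xi^2).
\end{equation}

\emph{Step 3: the reduced model.} Differentiate $\Pi_\xi^2=\Pi_\xi$ and $\cH_h\Pi_\xi=\Pi_\xi\cH_h$ at $\xi=0$. This gives $\Pi\dot\Pi\Pi=0$ and $(I-\Pi)\dot\Pi\cH_{h_0}=(I-\Pi)\cH_g\Pi$. Therefore
\[
\dot\Pi\phi=(I-\Pi)\cH_g\cH_{h_0}^{-1}\phi\qquad(\phi\in\cK_q),
\]
where the inverse is taken on $\cK_q$. Let $\Phi_0$ be a row of functions forming an orthonormal basis of $\cK_q$, and let $\Psi=\dot\Pi\Phi_0$. The entries of $\Psi$ are orthogonal to $\cK_q$, and $\Psi(0)=0$ by \eqref{eq:blocks}. The row
\[
\Phi_\xi=\Pi_\xi\Phi_0(\Phi_0^*\Pi_\xi\Phi_0)^{-1/2}=\Phi_0+\xi\Psi+O(\xi^2)
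\]
is an orthonormal basis of $\ran\Pi_\xi$.

We claim that the three ingredients of \eqref{eq:galerkin} have no terms of first order in $\xi$.
\begin{itemize}
\item For $\Phi_\xi(0)$, the coefficient of $\xi$ is $\Psi(0)=0$.
\item For $\Phi_\xi^*h$, it is $\Psi^*h_0+\Phi_0^*g=0$.
\item For $\Phi_\xi^*\Phi_\xi'$, it is $\Psi^*\Phi_0'+\Phi_0^*\Psi'$. The first summand vanishes because $\cK_q$ is invariant under differentiation. Integration by parts turns the second into $-\Phi_0(0)^\top\Psi(0)-(\Phi_0')^*\Psi=0$.
\end{itemize}
The same invariance gives $\Phi_0(t)=\Phi_0(0)\exp(t\,\Phi_0^*\Phi_0')$, so the right-hand side of \eqref{eq:galerkin} equals $h_0(t)$ at $\xi=0$. Hence $h_r(t_k)=h_0(t_k)+O(\xi^2)$ and
\[
E=\xi\,\cS g+O(\xi^2).
\]
Together with \eqref{eq:tail}, this shows that $E/\tau_r\to\cS g$ and $\sigma_{r+j}/\tau_r\to s_j(\cH_f)$ as $\xi\to0$. Also $B\to\cS h_0$. Letting $\lambda\to\infty$ and choosing $\xi$ small enough for each $\lambda$ yields the required sequence.
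\end{proof}

\begin{lemma}\label{lem:reduce}
For every stable real $q$ of degree $r$ and every unit vector $v\in\cS(\cK_q)$,
\[
R_r^\mu\geq2\norm{\cS\gamma_q}_2,\qquad R_r^\Gamma\geq\frac{3\sqrt3}4\,|v^\top\cS\gamma_q|.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:perturb} with $h_0=0$. Then $\wh S\to1$, $T\to I$ and $K,\wh K\to0$. For a fixed unit vector $m$, we have $\chi(m)\to1$. By \eqref{eq:meandiff} and $\norm L_2=\norm{\Gpr}_\infty^{1/2}$, the quotient in the definition of $R_r^\mu$ tends to $2|m^\top\cS\gamma_q|$. Choosing $m$ parallel to $\cS\gamma_q$ gives the first bound.

Next choose $h_0$ with $\cS h_0=v/\sqrt3$. Then $S,\wh S\to\frac34$ and $K,\wh K\to\frac{\sqrt3}4v^\top$. By \eqref{eq:covdiff}, $(\wh S-S)/\tau_r\to\frac{3\sqrt3}4v^\top\cS\gamma_q$. Since $\hGpos-\Gpos=(\wh S-S)\Gpr$, the second bound follows.
\end{proof}

The next lemma provides the approximation of a delay that we need for \eqref{eq:exact}.

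\begin{lemma}\label{lem:delay}
For every $t>0$, there are stable real polynomials $q_r$ of degree $r$ such that
\[
\liminf_{r\to\infty}\frac{t\,\gamma_{q_r}(t)}{2r}\geq1 .
\]
\end{lemma}

\begin{proof}
Replacing $q(z)$ by $q(z/c)$ replaces $\gamma_q(t)$ by $c\gamma_q(ct)$, so we may take $t=4\pi$. For large $r$, let $N=\lfloor\sqrt r\rfloor$ and $M=\lfloor r/2\rfloor-N$. Let $l_0=1$ if $r$ is even, and $l_0=0$ if $r$ is odd. Define
\[
Y(z)=\frac2\pi\sum_{j=1}^M\frac z{(j-\frac12)^2+z^2}+\frac2{\pi N}\sum_{l=l_0}^N\frac{z/M}{1+(l/N)^2(z/M)^2}.
\]
The function $Y$ is odd, and $\operatorname{Re}Y\geq0$ in the closed right half-plane away from its poles. It has $2(M+N)$ distinct finite poles, and a pole at infinity if $r$ is odd. Write $Y=p_1/p_0$ in lowest terms, with $p_0$ even and $p_1$ odd, and let $q_r=p_0+p_1$. Then $q_r$ has degree $r$. At each of its roots we have $Y=-1$, so $q_r$ is stable. Moreover, $\theta=(1-Y)/(1+Y)$.

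For real $\nu$, write $Y(i\nu)=iX(\nu)$ and $x=\nu/M$. The partial fraction expansion of the tangent gives
\[
X(\nu)-\tan\pi\nu=\frac2\pi\bigg[\frac1N\sum_{l=l_0}^N\frac x{1-(l/N)^2x^2}-\frac1M\sum_{j>M}\frac x{((j-\frac12)/M)^2-x^2}\bigg].
\]
Fix $0<\eta<1$. As $r\to\infty$, the two sums converge uniformly for $|x|\leq1-\eta$. They are Riemann sums for the integrals
\[
\int_0^1\frac{x}{1-u^2x^2}\dd u\qquad\text{and}\qquad\int_1^\infty\frac x{u^2-x^2}\dd u,
\]
which are equal. The map $X\mapsto(1-iX)/(1+iX)$ is Lipschitz on $\R$ and sends $\tan\pi\nu$ to $e^{-2\pi i\nu}$. Hence $\theta(i\nu)=e^{-2\pi i\nu}+o(1)$, uniformly on $I_r=\{|\nu|\leq(1-\eta)M\}$.

Write $\theta(i\nu)^2=e^{-i\psi(\nu)}$, with $\psi$ continuous and $\psi(0)=0$. Then $\psi(\nu)=4\pi\nu+o(1)$ uniformly on $I_r$. Since $\theta^2$ is a product of $2r$ stable all-pass factors of degree one, we have $\psi'>0$ and $\int_\R\psi'=4\pi r$. On the other hand,
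\[
\int_{I_r}\psi'=8\pi(1-\eta)M+o(1)=4\pi r(1-\eta)+o(r).
\]
The Fourier transform of $\gamma_{q_r}$ is $e^{-i\psi}-1$. Differentiating it and applying Fourier inversion, we obtain for $t>0$
\[
t\,\gamma_{q_r}(t)=\frac1{2\pi}\int_\R\psi'(\nu)\cos\big(\nu t-\psi(\nu)\big)\dd\nu.
\]
At $t=4\pi$, the cosine is $1-o(1)$ on $I_r$ and at least $-1$ elsewhere. Thus $t\gamma_{q_r}(t)\geq2r(1-2\eta)-o(r)$. Since $\eta$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bounds in \eqref{eq:twosided} follow from Theorem \ref{thm:main} with $\Lambda\leq\frac{3\sqrt3}2\omega$. With $\Lambda\leq1/\Delta$, the same theorem bounds the quotients in \eqref{eq:exact} by their claimed limits. It remains to prove the lower bounds.

\emph{A family of polynomials.} Choose $a_1,\dots,a_r>0$ with $a_j=a_{r+1-j}$. For $\nu>0$, let $q$ be the monic polynomial with roots $z_j=-a_j+i\nu(r+1-2j)$. It is real and stable, and
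\[
\theta(z)^2=\prod_{j=1}^r\Big(1-\frac{2a_j}{z-z_j}\Big)^2.
\]
For $t>0$, $\gamma_q(t)$ is the sum of the residues of $e^{zt}\theta(z)^2$. As $\nu\to\infty$, all factors other than the $j$-th tend to one uniformly on the unit disc around $z_j$. The residue at $z_j$ is therefore $e^{z_jt}(-4a_j+4a_j^2t+o(1))$.

By Dirichlet's simultaneous approximation theorem, there is a sequence $\nu\to\infty$ along which $e^{i\nu t_k}\to1$ for all $k$. Along this sequence,
\begin{equation}\label{eq:alias}
\cS\gamma_q\to-4\sum_{j=1}^r\cS\varphi_{a_j},\qquad\text{where }\varphi_a(t)=a(1-at)e^{-at}.
\end{equation}
Let $l$ be an index with $\omega=\sqrt l/t_l$.

\emph{The mean.} Take all $a_j$ equal to $a=2/(5t_l)$. For $k\leq l$, we have $\varphi_a(t_k)\geq\frac35ae^{-2/5}$. Hence $\norm{\cS\varphi_a}_2\geq\frac6{25}e^{-2/5}\omega>\omega/8$. Lemma \ref{lem:reduce} and \eqref{eq:alias} give $R_r^\mu\geq8r\norm{\cS\varphi_a}_2\geq r\omega$.

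\emph{The covariance.} We may assume that $r\geq3$. Let $Z(\beta)=\sum_ke^{-2\beta t_k}$. The function $\beta^2Z(\beta)$ tends to zero as $\beta\to0$ and as $\beta\to\infty$. Let $\beta>0$ be a maximizer. Setting the derivative to zero, and comparing with the values at $1/t_l$ and at $\beta/4$, we find
\begin{equation}\label{eq:maximizer}
\sum_k\varphi_\beta(t_k)e^{-\beta t_k}=0,\qquad\beta\sqrt{Z(\beta)}\geq\frac\omega e,\qquad Z(\beta/4)\leq16Z(\beta).
\end{equation}
Take $a_1=a_r=\beta$, and take all other $a_j$ equal to $a=e\beta/128$. For $x\geq0$ we have $(1-x)e^{-x}\geq1-2x$ and $xe^{-x}\leq\frac2ee^{-x/2}$. Therefore
\[
\sum_k\varphi_a(t_k)e^{-\beta t_k}\geq a\sum_k(1-2at_k)e^{-\beta t_k}\geq a\Big(Z(\beta)-\frac{4a}{e\beta}Z(\beta/4)\Big)\geq\frac a2Z(\beta).
\]
The space $\cK_q$ contains $e^{-\beta t}\cos((r-1)\nu t)$. Along our sequence, the normalized samples $v$ of this function tend to $(e^{-\beta t_k})_k/\sqrt{Z(\beta)}$. By Lemma \ref{lem:reduce}, \eqref{eq:alias} and \eqref{eq:maximizer},
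\[
R_r^\Gamma\geq3\sqrt3\,(r-2)\,\frac a2\sqrt{Z(\beta)}\geq\frac{3\sqrt3}{256}(r-2)\,\omega\geq\frac{r-2}{50}\,\omega.
\]

\emph{The limits.} Suppose that $\Delta=t_1$, and take $q_r$ from Lemma \ref{lem:delay} with $t=t_1$. Lemma \ref{lem:reduce} gives
\[
R_r^\mu\geq2\gamma_{q_r}(t_1)\geq(4-o(1))\,\frac r\Delta ,
\]
which proves the first limit in \eqref{eq:exact}.

For the second limit, let $r\geq n$. We claim that $\cS:\cK_q\to\R^n$ is onto for a dense set of monic $q$ of degree $r$. In the basis of $\cK_q$ given by unit initial data, the matrix of this map depends analytically on the coefficients of $q$. It has rank $n$ if $q$ has distinct real roots, because a nontrivial combination of $n$ real exponentials has at most $n-1$ real zeros. Some minor of order $n$ is thus a nonzero analytic function, which proves the claim.

Stability is an open condition, and $\gamma_q(t_1)$ depends continuously on $q$. After normalizing and slightly perturbing $q_r$, we may therefore take $v$ in Lemma \ref{lem:reduce} to be the first unit vector. This gives
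\[
R_r^\Gamma\geq\frac{3\sqrt3}8\,(4-o(1))\,\frac r\Delta ,
\]
and completes the proof.
\end{proof}

\end{document}
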